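# The limits of projective uniformity in basis selection for smoothing splines

Claude

*Autonomous unpublished manuscript*

**Summary**

Space-filling basis selection keeps n of N covariate vectors in $[0,1]^p$, and the projections of the retained sub-data are commonly scored by the maximum projection criterion ψ. We determine how small any selection rule can make this criterion. Fix $p\ge2$, and let the covariates be independent with a common bounded density that is bounded away from zero on some cube. If $N\asymp n^\alpha$, then with high probability the minimum of $\psi^p$ has order $n(\log n)^{2p-3}$ for $1<\alpha<p$, and order $n(\log n)^{p-1}$ for $\alpha\ge p$. The latter is also the optimum over freely placed designs. For $p\ge3$, the best order is therefore constant over the whole range $1<\alpha<p$ and drops at $\alpha=p$. Our bounds cover every N above a constant multiple of n, and they match up to a power of $\log\log n$ inside the transition window. For uniform covariates and $N/n\to\infty$, we also show that rotated lattice basis selection has $\psi^p$ of order at least $n^2(\log n)^{2p-2}$ for every rotation chosen independently of the data. This is the order of simple random sampling.

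**KEYWORDS:** Basis selection, Entropy, Maximum projection criterion, Phase transition, Projective uniformity

## 1 | INTRODUCTION

Suppose that we observe

$$y_i=\eta(\boldsymbol x_i)+\epsilon_i,\qquad \boldsymbol x_i\in[0,1]^p,\quad i=1,\dots,N.$$

A smoothing spline estimate of η becomes much cheaper when it uses only the kernel functions attached to a sub-data set $D=\{\boldsymbol x_i^*\}_{i=1}^n$. Gu and Kim (2002) draw D at random, which is called uniform basis selection (UBS). Meng, Zhang, Zhang, Zhong, and Ma (2020) and Meng, Yu, Chen, Zhong, and Ma (2021) make D space-filling. Diao, Ai, Tian, and Yu (2023) ask in addition that the coordinate projections of D be well spread. Their rotated lattice basis selection (RBS) takes one observation from each non-empty Voronoi cell of a rotated lattice. They assess it numerically by the criterion of Joseph, Gul, and Ba (2015),

$$\psi(D)^p=\frac1{n(n-1)}\sum_{i<j}\prod_{k=1}^p(x^*_{ik}-x^*_{jk})^{-2},\tag{1}$$

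and report smaller values than for four competing methods.

How far can these values be lowered? A designer of experiments may put points anywhere, whereas a basis selection rule must use the points that were observed. The relevant benchmark is thus

$$\psi^*(n,N)=\min\{\psi(D): D\subset\{\boldsymbol x_1,\dots,\boldsymbol x_N\},\ |D|=n\}.$$

It bounds every selection rule, including rules that use the responses or unlimited computation.

Earlier work treats either free designs or other notions of uniformity. He (2017, 2020) constructed rotated lattices whose projections are well separated. Haase and Nagel (2026) obtained precise asymptotics for related product energies of planar Fibonacci lattices. Bansal and Jiang (2025) thinned $n^2$ random points to n points with quasi-Monte Carlo accuracy.

The closest question is that of Suzuki and Goda (2025), who asked when a uniform sample contains an exact $(0,m,p)$-net of n points. In suitable bases they showed that $(1+\varepsilon)n^p\log n$ observations suffice, and they proved a necessary condition with an exponent smaller than p. Their count of patterns uses the exact net property. A small value of (1) imposes no such structure, since it only restricts an average over pairs. We know of no earlier determination of the order of $\psi^*(n,N)$.

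This study gives three results. The first is a lower bound on $\psi^*(n,N)$, based on an inequality between the entropy of a distribution and its probability of producing close pairs. The second is a construction that matches this bound up to a constant whenever $N\asymp n^\alpha$ with $\alpha>1$, and up to a power of $\log\log n$ in general. Both hold under a mild condition on the covariate density, and together they reveal a transition at $N=n^{p-o(1)}$ when $p\ge3$. The third is a limit theorem for uniform covariates and $N/n\to\infty$. It shows that RBS misses the optimal $\psi^p$ by a factor of order at least n.

Section 2 fixes notation and treats free designs. Section 3 presents the two tools and the main theorem. Section 4 analyses UBS and RBS, and Section 5 discusses what remains open. Complete proofs follow in the Supporting Information.

## 2 | THE MAXIMUM PROJECTION CRITERION AND FREE DESIGNS

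Throughout, $p\ge2$ is fixed and log is the natural logarithm. Positive constants c and C, and those implicit in $\lesssim$ and $\asymp$, depend only on p and the covariate density unless stated otherwise. Write

$$\Pi(\boldsymbol x,\boldsymbol x')=\prod_{k=1}^p|x_k-x'_k|,\qquad \mathcal E(D)=\sum_{i<j}\Pi(\boldsymbol x_i^*,\boldsymbol x_j^*)^{-2}.$$

We call $\mathcal E(D)=n(n-1)\psi(D)^p$ the energy of D. It does not increase when points are removed.

The following benchmark combines two classical ideas: the algebraic lattices of Frolov (1976), and counting over the shapes of dyadic boxes as in Roth (1954).

**Proposition 1.** For large n, the minimum of $\psi(D)^p$ over all n-point sets $D\subset[0,1]^p$ is of order $n(\log n)^{p-1}$.

The lattice that attains this order tolerates displacements of size $c/n$ in each coordinate. Finding observations that close to most of its points takes about $n^p$ draws. The issue is whether some more flexible family of configurations can do as well with far fewer.

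## 3 | OPTIMAL PROJECTIVE UNIFORMITY OF SUB-DATA

### 3.1 | Entropy forces collisions

Let $\Omega_m=(\{0,1\}^m)^p$. A point of the cube is mapped to $\Omega_m$ by keeping the first m binary digits of each coordinate. For $x,y\in\Omega_m$, let $v_k(x,y)$ be the length of the longest common prefix of their k-th strings. We say that x and y *collide* if $\sum_kv_k(x,y)\ge m$. Points of the cube whose images collide satisfy $\Pi\le2^{-m}$.

For a probability measure μ on $\Omega_m$, let $\rho(\mu)$ be the probability that two independent draws from μ collide. Let $H(\mu)$ be its Shannon entropy in bits, and put $\Lambda_m(h)=\log(e+m/h)$.

**Proposition 2.** Suppose that $H(\mu)=m+h$ with $h>0$. If $p=2$, suppose also that $h\ge m/16$. Then

$$\rho(\mu)\ge c\,2^{-m}\{h/\Lambda_m(h)^2\}^{p-1}.$$

The uniform measure on $\Omega_m$ has entropy $pm$ and $\rho\asymp2^{-m}m^{p-1}$. Proposition 2 says that a measure with entropy only $(1+\varepsilon)m$ already collides as often, up to a constant depending on ε.

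### 3.2 | The digit splitting algorithm

For the upper bound we need configurations that have low energy and are still very random. We generate one coordinate of M points digit by digit, and intervene only when a pair is about to become expensive.

The input consists of integers $b_1,\dots,b_M$, a number $u_0\in(0,1]$, and a graph G on $\{1,\dots,M\}$ with edge weights $q_{ij}\in[u_0,1]$. In our applications $q_{ij}$ is the product of the distances in the other coordinates. Let $G_u$ be the subgraph of edges with weight at most u.

---

**Algorithm 1** Digit splitting

1. Set $b_i^0=b_i$. Carry out lines 2–5 for each stage $s=0,1,2,\dots$
2. Call an edge ij *near* if $|b_i^s-b_j^s|\le1$, and *active* if also $q_{ij}\le12^su_0$.
3. Consider all vertex sets of size at most three that are, for some $u>0$, a connected component of the graph on $\{1,\dots,M\}$ formed by the active edges of $G_u$. Call the maximal such sets *groups*.
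4. Independently for each group, draw ξ uniformly from $\{0,\dots,11\}$. Give its members, in increasing order, the digits $\xi,\ \xi+4,\ \xi+8$ modulo 12, using as many as are needed.
5. Let $b_i^{s+1}$ be $12b_i^s$ plus the digit of i.
6. Output $t_i=\lim_s12^{-s}b_i^s\in[b_i,b_i+1]$.

---

The sets in line 3 include all singletons, and any two of them are nested or disjoint. Hence the groups partition the vertices.

**Proposition 3.** Let the weighted graph G be deterministic or random. Suppose that $du_0\le1$ and that, for every $u>0$, the graph $G_u$ has in expectation at most $Mdu$ edges and at most $M(du)^3$ subtrees with three edges. Put $L=1+\log(1/u_0)$. Given G, the output $\boldsymbol t$ has a density φ with $\varphi(\boldsymbol t)\ge1$ almost surely, and

$$E\log\varphi(\boldsymbol t)\le CMdu_0L,\qquad E\sum_{ij\in G}q_{ij}^{-2}(t_i-t_j)^{-2}\le CMdL/u_0,$$

where C is an absolute constant.

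The first bound shows that low-energy configurations occupy a large volume. A counting argument then finds one inside the sample.

### 3.3 | Theoretical analysis

Only one assumption is needed.

**Condition 1.** The covariates are independent with a common density $f_X$ on $[0,1]^p$. The density is bounded, and it is bounded away from zero on some axis-parallel cube.

Define

$$\ell=1+\max\{0,\log(n^p/N)\},\qquad \Lambda=\log\{e+(\log n)/\ell\},$$

$$\Psi(n,N)=n(\log n)^{p-1}+n\,\ell^{2p-3}\,\frac{\log n}{\log(N/n)}.$$

**Theorem 1.** Under Condition 1, there are constants c and C with the following property. For all $n\ge C$ and $N\ge Cn$, with probability at least $1-2^{2-n}$,

$$c\,\Lambda^{3-4p}\,\Psi(n,N)\le\psi^*(n,N)^p\le C\,\Psi(n,N).$$

When $p=2$, the factor $\Lambda^{3-4p}$ can be omitted.

We always have $\Lambda\lesssim\log\log n$. For $N\le n^{p-\varepsilon}$, Λ is bounded in terms of ε, so the two bounds match. By Proposition 1, the upper bound is also sharp when $\ell\le(\log n)^{(p-1)/(2p-3)}$. Substituting particular values of N gives the following consequences.

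**Corollary 1.** Under Condition 1, the following statements hold with probability tending to one as $n\to\infty$. The constants may also depend on the sequence $N=N(n)$.

(i) If $N\asymp n^\alpha$ for a fixed $\alpha>1$, then

$$\psi^*(n,N)^p\asymp\begin{cases}n(\log n)^{2p-3},&1<\alpha<p,\\ n(\log n)^{p-1},&\alpha\ge p.\end{cases}$$

(ii) Let $p\ge3$ and $N\asymp n^p\exp\{-(\log n)^\beta\}$ for a fixed $\beta\in(0,1)$. Then

$$\psi^*(n,N)^p=n(\log n)^{\max\{p-1,\ (2p-3)\beta\}+o(1)}.$$

The best sub-data are within a constant factor of the best free design if and only if $\beta\le(p-1)/(2p-3)$.

In two dimensions, $n^{1+\varepsilon}$ observations thus suffice to match free designs up to a constant. In three dimensions, $n^{2.99}$ observations give the same order as $n^{1.01}$, and neither suffices. For the choice $n\asymp N^{2/9}$ used by Diao et al. (2023), the order of free designs is attainable exactly when $p\le4$.

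## 4 | COMPARISON WITH UNIFORM AND ROTATED LATTICE SELECTION

RBS starts from a rotated thinnest covering lattice whose Voronoi cells have volume $1/n$. It rescales the lattice only if the number of non-empty cells differs from n by more than $0.1n$. It then picks a random representative from each non-empty cell, and adds or deletes observations at random to reach size n.

Let $D_R$ be the output, and let $D_R^\circ\subset D_R$ consist of the retained representatives of cells that lie inside the cube. Let $D_U$ be the output of UBS. Put

$$a_n=\frac{4^{p-1}n^2(\log n)^{p-1}}{(p-1)!},\qquad S=\sum_{i\ge1}\Gamma_i^{-2},$$

where $\Gamma_1<\Gamma_2<\cdots$ is a unit-rate Poisson process on $(0,\infty)$.

**Theorem 2.** Let the covariates be independent and uniform on $[0,1]^p$, and let $n\to\infty$ with $N/n\to\infty$. For any sequence of rotations independent of the data, $|D_R^\circ|/n\to1$ in probability, and

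$$a_n^{-2}\mathcal E(D_U)\xrightarrow{d}S,\qquad a_n^{-2}\mathcal E(D_R^\circ)\xrightarrow{d}(1-2^{1-p})^2S.$$

In particular, since $\mathcal E(D_R)\ge\mathcal E(D_R^\circ)$, we have $n^2(\log n)^{2p-2}/\psi(D_R)^p=O_P(1)$.

The limit does not depend on the rotation, because the random choice inside each cell erases the projection properties of the centres. The comparison of ψ reported by Diao et al. (2023) uses correlated Gaussian covariates and $n=80$, so Theorem 2 does not contradict it. Table 1 collects the orders.

**Table 1** Order of $\psi^p$, in probability, for uniform covariates.

| Point set | Sample size | Order of $\psi^p$ |
|---|---|---|
| UBS | $N/n\to\infty$ | $n^2(\log n)^{2p-2}$ |
| RBS, any data-independent rotation | $N/n\to\infty$ | at least $n^2(\log n)^{2p-2}$ |
| Best sub-data | $Cn\le N\le n^{p-\varepsilon}$ | $n(\log n)^{2p-2}/\log(N/n)$ |
| Best sub-data | $N\ge n^p\exp\{-(\log n)^{(p-1)/(2p-3)}\}$ and $N\ge n^{3/2}$ | $n(\log n)^{p-1}$ |
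| Best free design | not applicable | $n(\log n)^{p-1}$ |

## 5 | CONCLUSION AND DISCUSSION

In the setting of Theorem 2, the criterion ψ of RBS can be reduced by a factor of order at least $n^{1/p}$, and Theorem 1 says where the improvement must stop. For $p\ge3$ and $N\le n^{p-\varepsilon}$, it stops short of free designs by an unbounded factor.

Three limitations remain. For $p\ge3$, our bounds differ by a power of $\log\log n$ in part of the window $N=n^{p-o(1)}$. The upper bound proves that good sub-data exist, but it does not give a polynomial-time rule for finding them. Finally, the results concern the criterion (1), and they make no claim about the prediction error of the resulting spline.

## SUPPORTING INFORMATION

### S1 | Proof of Proposition 1

*Lower bound.* Let $m=\lfloor\log_2n\rfloor-1$. Each nonnegative integer vector a with $\sum_ka_k=m$ partitions the cube into $2^m$ dyadic boxes with sides $2^{-a_k}$. For each a, at least $n-2^m\ge n/2$ pairs of points share a box. There are $\asymp m^{p-1}$ vectors a.

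A pair with $\sum_kv_k=m+r$, $r\ge0$, is counted for at most $(r+1)^{p-1}\lesssim4^r$ vectors, and it contributes at least $4^{m+r}$ to the energy. Hence $\mathcal E(D)\gtrsim4^m\,n\,m^{p-1}\asymp n^3(\log n)^{p-1}$.

*Upper bound.* Embed the ring of integers of a totally real number field of degree p as a lattice in $\mathbb R^p$. The product of the coordinates of a nonzero lattice vector is a nonzero integer. Rescaling a cube of volume $CM$ gives, for every $M\ge2$, points $\boldsymbol z_1,\dots,\boldsymbol z_M\in[0,1)^p$ with

$$\Pi(\boldsymbol z_i,\boldsymbol z_j)\ge c_0/M\qquad(i\ne j).\tag{2}$$

An axis-parallel box of volume V contains at most $1+VM/c_0$ of these points, as one sees by slicing it into boxes of volume less than $c_0/M$.

Fix i and $u\in[c_0/M,1]$, and consider the indices $j\neq i$ with $\Pi(\boldsymbol z_i,\boldsymbol z_j)\le u$. Every coordinate difference is at least $c_0/M$. So the dyadic sizes of the first $p-1$ differences can be chosen in $O\{(\log M)^{p-1}\}$ ways. Each choice confines $\boldsymbol z_j$ to a box of volume $O(u)$. There are therefore $O\{Mu(\log M)^{p-1}\}$ such indices. Summing over dyadic u and over i gives

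$$\mathcal E(\{\boldsymbol z_i\}_{i=1}^M)\lesssim M^3(\log M)^{p-1}.\tag{3}$$

Taking $M=n$ completes the proof. ∎

### S2 | Proof of Proposition 2

In this proof write $\lambda=\Lambda_m(h)$. Let X and Y be independent with law μ. Their first strings agree with probability at least $2^{-m}$, so $\rho(\mu)\ge2^{-m}$. We may therefore assume that $h/\lambda^2$ exceeds a large constant. For $u\in\{0,\dots,m\}^p$, let $Y[u]$ be the list of prefixes of Y of lengths $u_1,\dots,u_p$.

*Step 1. A block of digits with large conditional entropy.* Put $m_0=\lceil m/p\rceil$ and $\Delta_0=\lfloor h/(8p)\rfloor$. Since $h\le(p-1)m$ and m is large, $m_0+\Delta_0<m-\Delta_0$. As t increases between these two values, $H(Y[t,\dots,t])$ increases by at least

$$(m+h-p\Delta_0)-(m+p+p\Delta_0)\ge h/2.$$

Cut this range into $O(\lambda)$ consecutive integer intervals $[t,t+\Delta]$ with

$$\Delta\le\min(t-m_0,\ m-t-\Delta),\tag{4}$$

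by letting the lengths grow geometrically from both ends. On each interval, raise the p prefix lengths from t to $t+\Delta$ one coordinate at a time. By the chain rule, after relabelling the coordinates, there are an interval and a vector $u'\in\{t,t+\Delta\}^{p-1}$ such that

$$A:=H(Y[t+\Delta,u']\mid Y[t,u'])\gtrsim h/\lambda.$$

In particular $\Delta\ge A$ is large.

For $t\le j<t+\Delta$, (4) shows that $(m-j)/(p-1)$ lies in $[0,t]$, at distance at least $\Delta/(p-1)$ from both ends. Let $\mathcal B_j$ be the set of integer vectors $a=(a_2,\dots,a_p)$ with sum $m-j$ whose first $p-2$ entries are within $\Delta/p^2$ of $(m-j)/(p-1)$. Every $a\in\mathcal B_j$ satisfies $0\le a\le u'$, and

$$c\Delta^{p-2}\le|\mathcal B_j|\le(\Delta+1)^{p-2}.\tag{5}$$

*Step 2. Levels before which the mass decays steadily.* This step is in the spirit of the lemma of Pliss (1972). For y in the support of μ and $t\le j\le t+\Delta$, put $\pi_j(y)=P(Y[j,u']=y[j,u'])$. Put $\pi_i=\pi_t$ for $t-\Delta\le i<t$, and define

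$$R_j=\sum_{i=t-\Delta}^{j}(\pi_j/\pi_i)^{1/p}\ \ge1.$$

The value $R_j(y)$ depends only on $y[j,u']$. We have $R_t=\Delta+1$ and $R_j=1+\theta_jR_{j-1}$, where $\theta_j=(\pi_j/\pi_{j-1})^{1/p}$. Consequently

$$\log R_j-\log R_{j-1}\le\log\theta_j+(\theta_jR_{j-1})^{-1}.$$

Evaluate these functions at Y. A digit has two values, so $E(\theta_j^{-1}\mid Y[j-1,u'])\le2$. Summing over j and taking expectations gives

$$2\sum_{j=t}^{t+\Delta-1}E(1/R_j)\ge(A\log2)/p-\log(\Delta+1).$$

Moreover, $\log(\Delta+1)\le\log h+\lambda\le\log(h/\lambda)+2\lambda$. This is an arbitrarily small multiple of $h/\lambda$ when $h/\lambda^2$ is large enough. Thus $\sum_jE(1/R_j)\ge c_1A$ for some $c_1>0$.

Values $R_j>2\Delta/(c_1A)$ contribute at most $c_1A/2$ to this sum. The remaining values fall into $O(\lambda)$ dyadic ranges $(g/2,g]$. Hence there is $g\ge1$ for which the sets $U_j=\{y:R_j(y)\le g\}$ satisfy

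$$\sigma:=\sum_{j=t}^{t+\Delta-1}\mu(U_j)\gtrsim gA/\lambda\gtrsim gh/\lambda^2.\tag{6}$$

*Step 3. Double counting.* Let

$$T=\sum_{j=t}^{t+\Delta-1}\ \sum_{a\in\mathcal B_j}P(X[j,a]=Y[j,a],\ Y\in U_j).$$

The list $Y[j,a]$ has $2^m$ possible values. By the Cauchy–Schwarz inequality, each summand is at least $2^{-m}\mu(U_j)^2$. A second application, together with (5), gives

$$T\gtrsim2^{-m}\Delta^{p-3}\sigma^2.\tag{7}$$

For an upper bound, condition on $X=x$ and $Y[0,u']=z$. For $k\ge2$, let $v'_k\le u'_k$ be the length of the common prefix of the k-th strings of x and z. Put $i=m-\sum_{k\ge2}v_k'$ and $i^*=\max(i,t-\Delta)$.

Only vectors $a\le v'$ contribute to T. There are none for $j<i$. For $j\ge i$, the vector $v'-a$ is nonnegative with sum $j-i$. Together with (5), this leaves at most $(j-i^*+1)^{p-2}$ vectors.

For each of them, the event in T requires $Y[j,u']$ to take one specific value. If a point $y\in U_j$ takes this value, then the monotonicity of $\pi_i(y)$ in i gives

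$$g\ge R_j(y)\ge(j-i^*+1)\{\pi_j(y)/\pi_{i^*}(y)\}^{1/p}.$$

The conditional probability of the event is therefore at most

$$\min\Big\{1,\Big(\frac g{j-i^*+1}\Big)^p\Big\}\ \frac{\pi_{i^*}(y)}{P(Y[0,u']=z)}.$$

The last fraction is the conditional probability that $v_1(x,Y)\ge\max(i,t)$, and that event implies a collision. Averaging over x and z yields

$$T\le\rho(\mu)\sum_{r\ge1}r^{p-2}\min\{1,(g/r)^p\}\lesssim g^{p-1}\rho(\mu).\tag{8}$$

By (7) and (8), $\rho(\mu)\gtrsim2^{-m}\Delta^{p-3}\sigma^2g^{1-p}$. If $p\ge3$, use $\Delta\ge\sigma$ and (6). If $p=2$, then $\sigma^2/(\Delta g)\ge(\sigma/g)^2/m\gtrsim h$, because $h\ge m/16$ and λ is bounded. ∎

### S3 | Proof of the lower bound in Theorem 1

We count configurations with few collisions by conditioning on their points one at a time. This use of entropy for lower tails is due to Kozma and Samotij (2023), and it is related to the method of Kleitman and Winston (1982).

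**Lemma S1.** There is $c_2>0$ with the following property. Let $h_*>0$, with $h_*\ge m/8$ if $p=2$, and put $\kappa=c_22^{-m}\Lambda_m(h_*)^{2-2p}$. Let $\mathcal F\subset\Omega_m^n$ be the set of tuples in which the fraction of colliding pairs is at most $\kappa h_*^{p-1}$. If $\mathcal F$ is non-empty, then $\log_2|\mathcal F|=nm+\sum_{i=1}^nh_i$ for numbers $(p-1)m\ge h_1\ge\dots\ge h_n$ such that

$$h_i-h_{i+1}\ge\kappa h_i^{p-1}\quad\text{whenever } i<n \text{ and } h_i\ge h_*.\tag{9}$$

*Proof.* Let $(Y_1,\dots,Y_n)$ be uniform on $\mathcal F$, and put $h_i=H(Y_i\mid Y_{<i})-m$. The formula for $|\mathcal F|$ is the chain rule. By exchangeability, $Y_i$ and $Y_{i+1}$ have the same conditional law $\mu_i$ given $Y_{<i}$, and

$$h_i-h_{i+1}=I(Y_i;Y_{i+1}\mid Y_{<i})\ge0.$$

Proposition 2 implies, for every μ, that

$$\rho(\mu)\gtrsim2^{-m}\Lambda_m(h_*)^{2-2p}\{H(\mu)-m-h_*/2\}_+^{p-1}.$$

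If $h_i\ge h_*$ and $c_2$ is small, Jensen's inequality gives $\rho_i:=E\rho(\mu_i)\ge4\kappa h_i^{p-1}$.

The mutual information above is the Kullback–Leibler divergence between two laws of $(Y_1,\dots,Y_{i+1})$. Under the true law, $Y_i$ and $Y_{i+1}$ collide with probability at most $\kappa h_*^{p-1}\le\rho_i/4$. Under the other law they are conditionally independent, and they collide with probability $\rho_i$. The divergence dominates the squared Hellinger distance $\sum(\sqrt P-\sqrt Q)^2$. It is thus at least $(\sqrt{\rho_i}-\sqrt{\rho_i/4})^2=\rho_i/4$, which proves (9). ∎

Let $F=\sup f_X$. The probability that some n observations have their digits in $\mathcal F$ is at most $\binom Nn|\mathcal F|(F2^{-pm})^n$. If $\mathcal F$ is non-empty, the binary logarithm of this bound is at most

$$n\log_2(eFN/n)-\sum_{i=1}^n\{(p-1)m-h_i\}.\tag{10}$$

Each collision contributes at least $4^m$ to the energy. So if $\mathcal F$ is empty or (10) is at most $-n$, then with probability at least $1-2^{-n}$,

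$$\psi^*(n,N)^p\ge\tfrac12\,4^m\kappa h_*^{p-1}\asymp2^mh_*^{p-1}\Lambda_m(h_*)^{2-2p}.\tag{11}$$

Proposition 1 already accounts for the first term of Ψ. We now choose m and $h_*$ to obtain the second.

*Case 1: $N\le n^{3/2}$.* Put $K=N/n$. Let m be the largest integer with $2^m\le c_3n(\log n)^{p-1}/\log K$, and let $h_*=m/8$. Then $m/\log_2n\to1$ uniformly in N. For small $c_3$ and large n, we have $n\kappa h_*^{p-1}\ge8\log_2K$.

Let $i\ge n/4+1$. If $h_i\ge h_*$, then (9) gives $(p-1)m-h_i\ge2\log_2K$. Otherwise $(p-1)m-h_i\ge7m/8\ge(5/3)\log_2K$. There are at least $0.72n$ such indices, so (10) is at most

$$n\{\log_2(eF)-0.2\log_2K\}\le-n$$

when $K\ge C$. Now (11) gives $\psi^*(n,N)^p\gtrsim n(\log n)^{2p-2}/\log K$. Since $\ell\lesssim\log n$, this is the required bound, with no factor involving Λ.

*Case 2: $N>n^{3/2}$.* The second term of Ψ is now $O(n\ell^{2p-3})$. If $p=2$ or $\ell\le(\log n)^{1/2}$, it is dominated by the first term, and there is nothing more to prove.

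Otherwise let m be the largest integer with $2^m\le c_4n\ell^{p-2}\Lambda^{1-2p}$, and let $h_*=\ell/4$. For large n we have $n\le2^m\le n^2$, and so $\Lambda_m(h_*)\asymp\Lambda$. Whenever $h_{i+1}\ge h_*$, (9) gives

$$h_i\le\kappa^{-1}h_i^{2-p}(h_i-h_{i+1})\le\kappa^{-1}\int_{h_{i+1}}^{h_i}h^{2-p}\,dh.$$

At most one further index has $h_i\ge h_*$. Since $p\ge3$,

$$\sum_ih_i\le nh_*+pm+\kappa^{-1}\int_{h_*}^{pm}h^{2-p}\,dh\le n\ell/4+pm+C2^m\Lambda^{2p-1}\ell^{3-p}\le n\ell/2$$

for small $c_4$ and large n. As $2^m\ge n$, (10) is at most $n\log_2(eFN/n^p)+n\ell/2$. This is at most $-n$, because $N/n^p=e^{1-\ell}$ and ℓ is large. Finally, (11) gives $\psi^*(n,N)^p\gtrsim n\ell^{2p-3}\Lambda^{3-4p}$. ∎

### S4 | Proof of Proposition 3

Call a vertex set I *clustered* at stage s if the numbers $b_i^s$, $i\in I$, differ pairwise by at most 3. A set that is clustered at stage $s+1$ was clustered at stage s. Moreover, no two of its members were then in the same group, since their new values would differ by $\pm4$ modulo 12.

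Fix a clustered value of $(b_i^s)_{i\in I}$. At each earlier stage, the digits required to reach it have conditional probability either 0 or $12^{-|I|}$. There are at most $7^{|I|-1}12^s$ clustered values. Hence

$$P(I\text{ is clustered at stage }s\mid G)\le(7\cdot12^{-s})^{|I|-1}.\tag{12}$$

Put $r_s=\min(1,12^su_0)$, so that $\sum_{s\geq0}12^{-s}r_s\lesssim u_0L$.

*The density.* An edge that is not near never becomes near again. By (12), almost surely no edge is near after finitely many stages. From then on all digits are independent and uniform. Thus $\boldsymbol t$ has a density, and $\varphi(\boldsymbol t)=12^J$, where J counts the digits given to the second or third member of a group. The number of such digits at a stage is at most the number of active edges. By (12),

$$EJ\le\sum_{s\geq0}7\cdot12^{-s}Mdr_s\lesssim Mdu_0L.$$

*The energy.* If ij is not near at stage s, then $|t_i-t_j|\ge12^{-s}$. It follows that

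$$(t_i-t_j)^{-2}\lesssim1+\sum_{s\ge1}144^s\,\mathbf 1\{ij\text{ is near at stage }s\}.\tag{13}$$

For a three-edge subtree τ of G, let $q_\tau$ be its largest weight. Dyadic summation of the two hypotheses gives, for $r>0$,

$$E\sum_{q_{ij}\ge r}q_{ij}^{-2}\lesssim Md/r,\qquad E\sum_{q_\tau\le r}q_\tau^{-2}\lesssim Md^3r.\tag{14}$$

The constant term in (13) therefore contributes $O(Md/u_0)$. For each $s\ge1$, split the edges into two classes.

Edges with $q_{ij}>12^{s-1}u_0$ exist for only $O(L)$ values of s. By (12) and (14), each such s contributes

$$O\{144^s\,12^{-s}\,Md/(12^su_0)\}=O(Md/u_0).$$

Now suppose that $q_{ij}\le12^{s-1}u_0$ and that ij is near at stage s. At stage $s-1$ this edge was active, but i and j were in different groups. Its component among the active edges of weight at most $q_{ij}$ must then have had at least four vertices. So ij belongs to a three-edge tree τ with $q_\tau=q_{ij}$ whose vertices were clustered at stage $s-1$. Each tree accounts for at most three edges. By (12) and (14), the total contribution of this class is at most a constant times

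$$\sum_{s\ge1}144^s\,12^{-3s}Md^3r_s\lesssim Md^3u_0L\le MdL/u_0,$$

where the last step uses $du_0\le1$. ∎

### S5 | Proof of the upper bound in Theorem 1

Put $M=4n$. For $E_0>0$, let $\mathcal A(E_0)$ be the set of M-tuples that contain $3n$ points with energy at most $E_0$. The next lemma turns the volume of this set into containment in a sample. It is a one-round form of the planting argument behind the spread lemma (Frankston, Kahn, Narayanan, & Park 2021; Mossel, Niles-Weed, Sun, & Zadik 2022).

**Lemma S2.** Let ν be a probability measure on the cube. Let $K\ge e^9$, with KM an integer, and suppose that $\nu^M\{\mathcal A(E_0)\}\ge K^{-M/4}$. With probability at least $1-e^{-n}$, a sample of KM independent draws from ν contains n points with energy at most $E_0$.

*Proof.* Let δ be the failure probability, and draw $KM+M$ points. Call an index set I of size M *good* if its points form a tuple in $\mathcal A(E_0)$. Call it *isolated* if it is good and no n points outside I have energy at most $E_0$. The expected number of isolated sets is

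$$\binom{KM+M}{M}\,\nu^M\{\mathcal A(E_0)\}\,\delta\ge K^{3M/4}\delta.$$

Any $2n$ points of a good set include n points with energy at most $E_0$. So if an isolated set I exists, every good set has fewer than $M/2$ indices outside I. The number of isolated sets is therefore always at most

$$2^M\sum_{j\le M/2}\binom{KM}{j}\le(8eK)^{M/2}.$$

Hence $\delta\le(64e^2/K)^n\le e^{-n}$. ∎

We first treat uniform covariates.

*Case 1: $\ell>(\log n)/4$.* Put $K=N/M$, so that $e^9\le K\le n^p$. Draw $\boldsymbol w_1,\dots,\boldsymbol w_M$ independently and uniformly from $[0,1]^{p-1}$. Let $q_{ij}$ be the product of the coordinate distances between $\boldsymbol w_i$ and $\boldsymbol w_j$. For $u\le1$,

$$P(q_{ij}\le u\mid\boldsymbol w_i)\lesssim u\{1+\log(1/u)\}^{p-2}.$$

We can thus choose $d\asymp n(\log n)^{p-2}$ so that this probability is at most $du/M$ for all $u\ge n^{-2}$.

Put $\theta=c_5\log K/\log n$ and $u_0=\theta/d$, where $c_5$ is small enough that $\theta\le1/8$. For large n, we have $u_0\ge n^{-2}$ and $L\le3\log n$. Let G consist of the pairs with $q_{ij}\ge u_0$. The hypotheses of Proposition 3 hold; for trees, integrate out the leaves one at a time. The expected number of pairs outside G is at most $2n\theta\le n/4$.

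Run Algorithm 1 with all $b_i=0$, and form the points $(t_i,\boldsymbol w_i)$. Their joint density is φ. By Markov's inequality, if $c_5$ is small, the following three events hold together with probability at least $1/4$:

- at most n pairs lie outside G;
- $\log\varphi\le CM\theta L\le(M/8)\log K$;
- the pairs in G have total energy at most $E_0$, where $E_0\asymp Md^2(\log n)/\theta\asymp n^3(\log n)^{2p-2}/\log K$.

Deleting one point from each pair outside G shows that the tuple then lies in $\mathcal A(E_0)$. Hence $\mathcal A(E_0)$ has volume at least $K^{-M/8}/4\ge K^{-M/4}$. Lemma S2 gives

$$\psi^*(n,N)^p\lesssim n(\log n)^{2p-2}/\log K\lesssim\Psi(n,N).$$

*Case 2: $\ell\le(\log n)/4$.* Take the points $\boldsymbol z_1,\dots,\boldsymbol z_M$ of (2). Let w be the smallest integer power of 12 with $w\ge e^{5+2\ell/p}/n$, and put $W=nw$. Then $W\asymp e^{2\ell/p}\le n^{1/4}$. Let $Q_i$ be the cube of the grid $w\mathbb Z^p$ that contains $\boldsymbol z_i$.

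Call a pair ij *k-close* if $|z_{ik}-z_{jk}|\le4w$. For large n we have $(4w)^2<c_0/M$, so a pair is k-close for at most one k. In particular the cubes $Q_i$ are distinct. Suppose that we move each point within its cube. Each coordinate distance exceeding $4w$ retains at least half its size. By (3), the pairs with no close coordinate then have total energy $O\{n^3(\log n)^{p-1}\}$.

For each k, let $G^{(k)}$ be the graph of k-close pairs, with weights

$$q_{ij}=\prod_{k'\ne k}|z_{ik'}-z_{jk'}|\ \ge\ q_{\min}:=c_0/(16W).$$

Each factor is at least $q_{\min}$, and $\log(1/q_{\min})\lesssim\ell$. Let $q_{\min}\le u\le1$. As in Section S1, the neighbours of a vertex in $G^{(k)}_u$ lie in $O(\ell^{p-2})$ boxes of volume $O(wu)$. Each box holds $O(1+Wu)=O(Wu)$ points. So the maximum degree of $G_u^{(k)}$ is at most $du$ for all $u>0$, with $d\asymp W\ell^{p-2}$.

Put $u_0=\theta/d$, where θ is a small constant. The hypotheses of Proposition 3 hold, and $L\lesssim\ell+\log(1/\theta)$. Run Algorithm 1 independently in each coordinate, in units of w, so that the i-th point lies in $Q_i$. Choose θ small enough. By Markov's inequality, with probability at least $1/2$, the product of the p densities is at most $e^{M\ell/8}$ and the close pairs have total energy

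$$O(w^{-2}MdL/u_0)=O(n^3\ell^{2p-3}).$$

Consequently, for some $E_0\asymp n^3\{(\log n)^{p-1}+\ell^{2p-3}\}$, a fraction at least $e^{-M\ell/8}/2$ of $Q_1\times\dots\times Q_M$ lies in $\mathcal A(E_0)$. Let ν be uniform on $\bigcup_iQ_i$, and put $K=\lceil e^{8+\ell}\rceil$. Summing over the orderings of the cubes gives

$$\nu^M\{\mathcal A(E_0)\}\ge\frac{M!}{2M^M}e^{-M\ell/8}\ge e^{-M(2+\ell/8)}\ge K^{-M/4}.$$

Since $N\ge n^pe^{-\ell}$, the number of observations in $\bigcup_iQ_i$ is binomial with mean $NMw^p\ge Me^{10+\ell}\ge2KM$. By Chernoff's bound, it is at least KM with probability at least $1-e^{-n}$. Lemma S2 now gives $\psi^*(n,N)^p\lesssim E_0/n^2$. This is $O(\Psi)$, because either $\ell=1$ or $\log(N/n)\le p\log n$.

*General densities.* Under Condition 1, $f_X$ is a mixture that gives some weight $\gamma>0$ to the uniform density on a cube. For $N\ge Cn$, with probability at least $1-e^{-n}$, at least $\lfloor\gamma N/2\rfloor$ observations come from this component. Rescaling the cube multiplies all energies by a constant. Replacing N by $\lfloor\gamma N/2\rfloor$ changes Ψ by a bounded factor. The upper bound therefore fails with probability at most $3e^{-n}$. Together with Section S3, this proves Theorem 1. ∎

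### S6 | Proof of Theorem 2

The argument follows the usual route to Poisson limits for close pairs (Silverman & Brown 1978). We may condition on the rotation.

The cells have diameter $O(n^{-1/p})$. Hence $O(n^{1-1/p})$ cells meet the boundary of the cube, and $n-o(n)$ lie inside it. Each interior cell is empty with probability at most $e^{-N/n}\to0$. So the number of non-empty cells is $n-o_P(n)$, and with probability tending to one no rescaling occurs. It also follows that $|D_R^\circ|=n-o_P(n)$.

Condition on the cell labels of all observations and on the indices chosen by RBS. The points of $D_R^\circ$ are then independent and uniform on distinct cells. We may assume that the union U of these cells has volume $1-o(1)$.

For each fixed $r>0$, as $u\to0$,

$$\operatorname{vol}\Big\{\boldsymbol x\in[-r,r]^p:\prod_k|x_k|\le u\Big\}\sim V(u):=\frac{2^pu\{\log(1/u)\}^{p-1}}{(p-1)!}.$$

Let X and Y be independent and uniform on a fixed convex body of volume one. The density of $X-Y$ is at most one, has bounded support, and tends to one at the origin. Therefore $P\{\Pi(X,Y)\le u\}\sim V(u)$, uniformly over rotations of the body.

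Take $u=t/a_n$ with $t>0$ fixed. For $D_U$, the expected number of pairs with $\Pi\le u$ is asymptotic to $n^2V(u)/2$, which tends to t.

For $D_R^\circ$, the expected number is $n^2/2$ times the volume of the pairs in $U\times U$ that lie in different cells and have $\Pi\le u$. Replacing U by the cube changes the volume of all pairs with $\Pi\le u$ by $o\{V(u)\}$. By scaling, the pairs within a single cell have volume asymptotic to $n^{-2}V(nu)$. The expected number is thus

$$\tfrac12n^2V(u)-\tfrac12nV(nu)+o(1)\to(1-2^{1-p})\,t.$$

In both cases the densities of the points sum to at most n. Given one point, the expected number of other points with $\Pi\le u$ is therefore $O\{nV(u)\}=O(1/n)$. Events concerning disjoint pairs are independent.

The Chen–Stein bound (Arratia, Goldstein, & Gordon 1989, Theorem 2) controls the total variation error of the joint Poisson approximation by two sums over dependent events. One sums the products of their probabilities, and the other sums the joint probabilities of distinct events. Here both sums are $O(n\cdot n^{-2})$. Apply the bound to the events that $a_n\Pi$ falls in one of finitely many disjoint bounded intervals. It shows that the values $a_n\Pi$ converge to a Poisson process on $[0,\infty)$, with rate 1 for $D_U$ and rate $1-2^{1-p}$ for $D_R^\circ$.

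Finally, the expected number of pairs with $a_n\Pi\le t$ is $O(t)$, uniformly for $t\ge1$. So the pairs with $a_n\Pi>T$ contribute $O(1/T)$ in expectation to $a_n^{-2}\mathcal E$. The continuous mapping theorem applies to the remaining pairs, and letting $T\to\infty$ gives the two limits. ∎
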